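# Efficient Estimation in Varying-Scale Generalized Linear Models with Weak Scale Functions

Claude

*Autonomous unpublished manuscript*

**Summary**

In a varying-scale generalized linear model, some regression coefficients are multiplied by an unknown function of a $d$-dimensional variable. Existing efficiency theory holds that function fixed. It does not cover scales that approach a degenerate value, such as zero or, in models with two intercepts, a constant. This paper finds the information bound for such scales, allowing several scale functions that weaken at different rates. The assumptions are an exponential family with known dispersion, a bounded nondegenerate design, and Hölder smoothness above $d/2$ for the scales and the design moments. Whenever the new information is at least of order $\log^3 n$, one estimator is asymptotically normal and attains the bound.

We then consider a single scale in a wavelet Sobolev ball of order $s>d$, at distance at least $r_n\to0$ from the degenerate scales. The classical bound for the scaled coefficients is uniformly attainable if and only if $r_n\gg n^{-s/(2s+d)}$. The estimator attains the exact minimax constant, under truncated quadratic loss, down to $r_n=n^{-2s/(4s+d)}\log n$. Uniform consistency is impossible when $r_n=O(n^{-2s/(4s+d)})$.

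**Some Key Words:** Blockwise shrinkage; Local asymptotic minimax bound; Semiparametric efficiency; Varying-coefficient model; Weak identification.

**Running Title:** Weak Scales in Generalized Linear Models

## 1 INTRODUCTION

The varying coefficient models of Hastie and Tibshirani (1993) let regression effects depend on an auxiliary variable $z$. Their partially linear version is
$$E(y\mid \mathbf x,\mathbf v,z)=\mu(t),\qquad t=\mathbf x^\top\gamma(z)+\mathbf v^\top\delta, \tag{1}$$
with $\mu$ known and $\gamma$ an unknown vector function. Lam and Fan (2008) obtained efficient estimates of $\delta$ by profile likelihood, a method whose general theory is due to Severini and Wong (1992).

Xie, Simpson and Carroll (2008) proposed that the coefficients vary through one common scale,
$$t=w(z)(x_1+\mathbf x_2^\top\beta)+\mathbf v^\top\delta. \tag{2}$$
For scalar $z$ and a fixed $w$ with three derivatives, their Theorems 2 and 3 give a root of the efficient score equation that is asymptotically normal with covariance $A/n$. Here $A^{-1}$ is the semiparametric information, assumed positive definite. Later general results on orthogonal scores, such as Chernozhukov et al. (2018), weaken the requirements on the nuisance estimates. They still keep the information away from singularity.

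That restriction matters in (2). The parameter $\beta$ disappears when $w=0$. If both the scaled and the unscaled terms contain an intercept, identification fails at every constant $w$. The second case is the ordinary homogeneous model, so mild heterogeneity already places the parameters near a singularity.

We develop an efficiency theory that allows the scale to approach these singularities. It applies to the larger class
$$t=\mathbf x_1^\top\mathbf w(z)+\mathbf x_2^\top\{\beta\,\mathbf w(z)+P(z)\kappa\}+\mathbf v^\top\delta . \tag{3}$$
Here $\mathbf x=(\mathbf x_1,\mathbf x_2)\in\mathbb R^{m}\times\mathbb R^{p-m}$, $\mathbf v\in\mathbb R^q$, and $\mathbf w$ consists of $m$ unknown functions on $[0,1]^d$. The $(p-m)\times m$ matrix $\beta$ ranges over a known linear space. The known matrix $P(z)$ has polynomial entries, and its columns are linearly independent functions. It records any unscaled terms that overlap with the scaled ones. Either $\kappa$ or $\delta$ may be absent, and all dimensions are fixed.

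Taking $m=1$ gives (2). The two-intercept model has $\mathbf x_2=1$ and $P=1$, and the predictor used for ultrasound data by Xie et al. (2008) has, after renormalization, $P=(1,z)$. A block diagonal $\beta$ gives separate scales to separate groups of covariates, an extension that those authors suggested. An unrestricted $\beta$ gives a generalized linear form of the principal varying coefficient model of Jiang, Wang, Xia and Jiang (2013).

Under the conditions of Section 3, we show that $nA^{-1}$ should be replaced by an explicit matrix $\mathcal J$, which discounts each component of $\mathbf w$ by how poorly it can be estimated. Provided that the information about $\beta$ is at least of order $\log^3 n$, the covariance $\mathcal J^{-1}$ is attained and is a local minimax bound. For fixed scales the classical conclusion is recovered, for a specified estimator, in any dimension $d$ and with smoothness above $d/2$. For weak scales $\mathcal J$ can be smaller than $nA^{-1}$ by a power of $n$.

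The closest earlier work is of two kinds. In linear regression with $k$ instruments and concentration parameter $\Lambda$, the effective information has the form $\Lambda^2/(\Lambda+k)$ (Bekker, 1994). Chioda and Jansson (2009) proved an efficiency bound for invariant procedures under Gaussian errors; see also Anderson, Kunitomo and Matsushita (2010). Chamberlain and Imbens (2004) and Kolesár (2018) developed the connection with Gaussian random effects. Newey and Windmeijer (2009) treated nonlinear moments, and Mikusheva and Sun (2022) found the threshold for consistency. These results take the collection of instruments as given.

On the nonparametric side, Dalalyan, Golubev and Tsybakov (2006) derived shrinkage weights like ours from a Gaussian prior in a white noise shift model. Their signal is bounded away from zero, so the cost of estimating it is of second order. Here that cost is of first order. In addition, the likelihood is nonlinear, and the weights are matrices that must be learned across locations and frequencies. Andrews and Cheng (2012) treat weak identification with finitely many parameters, and Kaji (2021) treats a regime in which consistent estimation is impossible.

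Section 2 constructs the estimator, and Section 3 states the efficiency theorems. Section 4 gives the minimax theory for one scale. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 ESTIMATION METHOD

The observations $(y_i,\mathbf x_i,\mathbf v_i,z_i)$, $i\le n$, are independent with a common distribution, and $z$ has density $f$. Given the covariates, $y$ follows a one-parameter natural exponential family, with known dispersion and mean $\mu(t)$. The derivative of the log density in $t$ has the form $\ell'(t,y)=\tau(t)\{y-\mu(t)\}$, with variance $\tau_1(t)=\mu'(t)\tau(t)$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the Lebesgue $L_2$ norm.

Regard $\theta=(\beta,\kappa,\delta)$ as a vector, and let $h=(h_\beta,h_\kappa,h_\delta)$ be a direction in the same space. Put
$$\beta_*=\begin{pmatrix}I\\ \beta\end{pmatrix},\qquad R=R(\beta)=(-\beta,\ I),\qquad D(\mathbf w)h=\begin{pmatrix}h_\beta\mathbf w+Ph_\kappa\\ h_\delta\end{pmatrix}.$$
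Model (3) is model (1) with $\gamma=(\gamma_1,\gamma_2)$, $\gamma_1=\mathbf w$, under the restriction $(\gamma_2,\delta)=D(\gamma_1)\theta$.

Let $\mathbf u=(\mathbf x,\mathbf v)$, $\mathbf u_2=(\mathbf x_2,\mathbf v)$ and $\eta=\beta_*^\top\mathbf x$. Subscripts $x$ and $v$ select the corresponding parts of vectors and matrices. Define
$$M=fE\{\tau_1(t)\mathbf u\mathbf u^\top\mid z\},\qquad \Gamma=\beta_*^\top M_{xx}\beta_*,\qquad G=M_{xx}\beta_*\Gamma^{-1},$$
$$\Pi=\Gamma^{-1}fE\{\tau_1(t)\eta\mathbf u_2^\top\mid z\},\qquad \tilde{\mathbf u}=\mathbf u_2-\Pi^\top\eta,\qquad N=fE\{\tau_1(t)\tilde{\mathbf u}\tilde{\mathbf u}^\top\mid z\}.$$
The matrices $\Gamma,G,\Pi,N$ are explicit functions of $M$ and $\beta$. The classical efficient score is $\ell'(t,y)D(\mathbf w)^\top\tilde{\mathbf u}$, and its covariance is
$$A^{-1}=\int D(\mathbf w)^\top N D(\mathbf w)\,dz. \tag{4}$$

We use the tensor product orthonormal wavelets $\phi_j$ of Cohen, Daubechies and Vial (1993). Their fixed regularity exceeds $d$, the degree of $P$, and the smoothness exponents considered below. Let $l_0$ and $L$ be the largest integers with $2^{l_0d}\le\log n$ and $2^{Ld}\le n^{2/3}$. Let $\mathcal V_0$ be the span of the scaling functions at level $l_0$, with orthogonal projection $\mathsf P_0$. This space contains the constants and the entries of $P$.

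Divide $[0,1]^d$ into dyadic *cells* of side $2^{-\lfloor l_0/3\rfloor}$. A *block* $b$ consists of the wavelets of one level $l\in[l_0,L]$ whose indexing cubes lie in one cell. Write $k_b$ for its size and $z_b$ for the center of its cell, and put
$$\Gamma_b=\Gamma(z_b),\qquad G_b=G(z_b),\qquad N_b=N_{xx}(z_b).$$

The estimator has three steps. It is set to zero if a required minimizer or inverse does not exist.

**Step 1: Pilot fit.** Set aside $n_0=\lceil n/\log n\rceil$ observations. Partition $[0,1]^d$ into $k\asymp n^{1/2}/\log^4n$ congruent cubes. Let $\chi_j$ be an orthonormal basis of the piecewise polynomials of degree $d$, each $\chi_j$ supported on one cube. Fit (1), with $\gamma$ in this space, by minimizing the convex function $\sum_i\{\int_0^{t_i}\mu-y_it_i\}$. Call the fit $(\tilde\gamma,\tilde\delta)$ and its linear predictor $\tilde t$. From the same observations compute
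$$\hat M(z)=\sum_j\chi_j(z)\,n_0^{-1}\sum_i\chi_j(z_i)\tau_1(\tilde t_i)\mathbf u_i\mathbf u_i^\top .$$
In the remaining steps, $n$ also denotes the number of unused observations. This changes the information matrices below only by a factor $1+o(1)$.

**Step 2: Coefficient estimates.** For $g=(g_x,g_v)\in\mathcal H=L_2^p\times\mathbb R^q$, write
$$g[\mathbf u,z]=\mathbf x^\top g_x(z)+\mathbf v^\top g_v,\qquad \mathcal Ig=\Big((Mg)_x,\ \int(Mg)_v\Big).$$
Let $\hat{\mathcal I}$ be this operator with $\hat M$ in place of $M$. Inverting it requires only $\hat M_{xx}(z)^{-1}$ and a $q\times q$ linear system. For each unused observation form
$$Y_i(g)=\langle g,(\tilde\gamma,\tilde\delta)\rangle+\ell'(\tilde t_i,y_i)\,(\hat{\mathcal I}^{-1}g)[\mathbf u_i,z_i].$$
Let $Y_{ij}\in\mathbb R^p$ collect the values at $g=(\phi_j\mathbf e,0)$ as $\mathbf e$ runs through the coordinate vectors. Averages over $i$ estimate the coefficients of $\gamma$, and so give an estimate $\bar\gamma$ of $\mathsf P_0\gamma$. Averaging the values at $g=(0,\mathbf e)$ gives $\bar\delta$. For each block compute
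$$\hat Q_b=\frac1{n-1}\sum_{i\ne i'}\sum_{j\in b}Y_{ij}Y_{i'j}^\top ,$$
and let $\hat\Lambda_b$ be its upper left $m\times m$ corner.

**Step 3: Two linear solves.** Given weights $\hat N,\hat\Gamma,\hat G$, put $\hat D=D(\bar\gamma_1)$ and
$$\hat a_b=\hat\Lambda_b(\hat\Lambda_b+k_b\hat\Gamma_b^{-1})^{-1},\qquad \hat K_b(h)=\hat G_b\hat a_b^\top h_\beta^\top\hat N_b .$$
Find $\theta'$ such that, for all $h$,
$$\Psi(\theta';h)=n\int(\hat Dh)^\top\hat N\{(\bar\gamma_2,\bar\delta)-\hat D\theta'\}+\sum_b\operatorname{tr}\{R(\beta')\hat Q_b\hat K_b(h)\}=0. \tag{5}$$
These equations are linear in $\theta'$. The first pass uses $\hat N=I$, $\hat\Gamma=I$ and $\hat G=(I,0)^\top$, and yields $\check\theta$. The second pass computes the weights from $\hat M$ and $\check\beta$, and yields $\hat\theta$. Define $\hat{\mathcal J}$ from the second pass by
$$\Psi(\theta'+h';h)=\Psi(\theta';h)-h^\top\hat{\mathcal J}h'.$$

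The deletion of the terms $i=i'$ comes from jackknife instrumental variables (Angrist, Imbens and Krueger, 1999; Hausman et al., 2012). Estimation of shrinkage weights by blocks goes back to Efromovich and Pinsker (1984).

## 3 SEMIPARAMETRIC EFFICIENCY

The covariate distribution is fixed and unknown. We assume the following.

**(C1)** The function $\mu$ maps $\mathbb R$ into the interior of the mean space, has three continuous derivatives, and satisfies $\mu'>0$.

**(C2)** The vector $\mathbf u$ is bounded, and $f$ is bounded away from zero and infinity. For some $c_0>0$, $E(g[\mathbf u,z]^2)\ge c_0\|g\|^2$ for all $g\in\mathcal H$.

**(C3)** For some exponent greater than $d/2$, the function
$$(z,\mathbf g)\mapsto f(z)E\{\tau_1(\mathbf x^\top\mathbf g+\mathbf v^\top\delta)\mathbf u\mathbf u^\top\mid z\}$$
has bounded Hölder norm on bounded subsets of $[0,1]^d\times\mathbb R^p$, uniformly for bounded $\delta$.

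Condition (C2) identifies the unrestricted model (1). Shared intercepts do not violate it, because they are placed in the term $P\kappa$. Bounded covariates, the inequality in (C2), and (C3) are not among the conditions listed by Xie et al. (2008).

The parameters may depend on $n$, and we suppress this dependence. A sequence $(\theta,\mathbf w)$ is *admissible* if $\theta$ is bounded and $\mathbf w$ is bounded in $C^\sigma$ for some noninteger $\sigma>d/2$. Our first statement is a routine description of Steps 1 and 2.

**Lemma 1.** *Assume (C1)–(C3), and put $\epsilon_n=n^{-1/4}(\log n)^{-1/2}$. Along any admissible sequence, with probability tending to one,*
$$\|\tilde\gamma-\gamma\|_\infty+|\tilde\delta-\delta|+\|\hat M-M\|_\infty\le\epsilon_n .$$
*Conditionally on a pilot with this property, uniformly in $g\in\mathcal H$,*
$$EY_i(g)=\langle g,(\gamma,\delta)\rangle+O(\epsilon_n^2)\|g\|,\qquad \operatorname{var}Y_i(g)=\langle g,\mathcal I^{-1}g\rangle+O(\epsilon_n)\|g\|^2,$$
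$$|Y_i(g)-EY_i(g)|\le C(1+|y_i|)\{|g_x(z_i)|+\|g\|\}.$$

To define the information, let $\mathbf w_0=\mathsf P_0\mathbf w$ and $D_0=D(\mathbf w_0)$. With $\mathbf w_j=\int\mathbf w\phi_j$ for $j\in b$, put
$$\Lambda_b=n\sum_{j\in b}\mathbf w_j\mathbf w_j^\top,\qquad \Omega_b=\Lambda_b+k_b\Gamma_b^{-1},\qquad a_b=\Lambda_b\Omega_b^{-1}.$$
The symmetric matrix $\mathcal J=\mathcal J(\theta,\mathbf w)$ is given by
$$h^\top\mathcal Jh=n\int(D_0h)^\top N D_0h+\sum_b\operatorname{tr}\big(N_bh_\beta\,\Lambda_b\Omega_b^{-1}\Lambda_b\,h_\beta^\top\big). \tag{6}$$
For one scale, block $b$ contributes the fraction $a_b=\Lambda_b/(\Lambda_b+k_b/\Gamma_b)$ of its classical information $\Lambda_bN_b$.

Let $\mathcal J^\circ$ be (6) with $N$ and $\Gamma$ replaced by identity matrices. The two quadratic forms agree up to constant factors. We measure the information about $\beta$ by
$$J=\min\{h^\top\mathcal J^\circ h:\ |h_\beta|=1\}.$$

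**Theorem 1.** *Assume (C1)–(C3). Along every admissible sequence with $\liminf J/\log^3n>0$,*
$$\mathcal J^{1/2}(\hat\theta-\theta)\xrightarrow{d}\mathrm{Normal}(0,I),\qquad \mathcal J^{-1/2}\hat{\mathcal J}\mathcal J^{-1/2}\xrightarrow{p}I .$$

No bound on the condition number of $\mathcal J$ is required. The statistic $(\hat\theta-\theta)^\top\hat{\mathcal J}(\hat\theta-\theta)$ therefore has its usual chi-square limit even when some scales are strong and others weak.

The next theorem shows that this covariance cannot be improved. Write $\mathcal L_T(x)=\min(x^2,4T^2)$. Given $T>0$, $\varepsilon\in(0,1)$ and a noninteger $\sigma'\in(d/2,\sigma)$, let $\mathcal N_n$ consist of all $(\theta',\mathbf w')$ with
$$|\mathcal J^{1/2}(\theta'-\theta)|\le T,\qquad \|\mathbf w'-\mathbf w\|_{C^{\sigma'}}\le\varepsilon,\qquad (1-\varepsilon)\mathcal J\preceq\mathcal J(\theta',\mathbf w')\preceq(1+\varepsilon)\mathcal J .$$

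**Theorem 2.** *Under the conditions of Theorem 1, for any sequence of nonzero vectors $c$,*
$$\liminf_n\ \inf_{\hat\psi}\ \sup_{\mathcal N_n}E_{\theta',\mathbf w'}\,\mathcal L_T\Big\{\frac{\hat\psi-c^\top\theta'}{(c^\top\mathcal J^{-1}c)^{1/2}}\Big\}\ \ge\ \frac1{1+\pi^2/T^2}.$$
*The infimum is over all estimators, including those that know the covariate distribution and the center $(\theta,\mathbf w)$. For $\hat\psi=c^\top\hat\theta$, the upper limit of the maximal risk is at most $1/(1-\varepsilon)$.*

Both bounds tend to one as $T\to\infty$ and $\varepsilon\to0$. To compare them with the classical bound, define
$$r(\mathbf w)=\min\{\|D(\mathbf w)h\|:\ |h_\beta|=1\}.$$
For one scale, $r(w)=\|w\|$ if $P$ is absent. In the two-intercept model, $r(w)$ is the distance from $w$ to the constants.

**Corollary 1.** *Assume (C1)–(C3) and admissibility. Suppose that, for some $s>d/2$, the squared wavelet coefficients of $\mathbf w$ at level $l$ sum to $O(2^{-2ls})$, uniformly in $l$ and $n$. If $r(\mathbf w)\,n^{s/(2s+d)}\to\infty$, then $h^\top\mathcal Jh/(nh^\top A^{-1}h)\to1$ uniformly in $h\neq0$, and*
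$$\sqrt n\,A^{-1/2}(\hat\theta-\theta)\xrightarrow{d}\mathrm{Normal}(0,I).$$
*In particular, this holds for every fixed $\theta$ and $\mathbf w\in C^\sigma$, $\sigma>d/2$, with $A^{-1}$ positive definite.*

## 4 MINIMAX ESTIMATION WITH A SINGLE SCALE

Let $m=1$. Write $\|w\|_s^2=\sum_j2^{2sl(j)}w_j^2$ for the wavelet form of the Sobolev norm. Here the expansion starts at a fixed base level, and $l(j)$ is the level of $\phi_j$. Fix $C_0>0$ and a closed ball $\Theta$ of positive radius, and let
$$\mathcal F_n=\{(\theta,w):\ \theta\in\Theta,\ \|w\|_s\le C_0,\ r(w)\ge r_n\}.$$
Fix $c\ne0$ such that $c^\top\theta$ depends only on $\beta$. Define
$$V_n=\sup_{\mathcal F_n}c^\top\mathcal J^{-1}c,\qquad J_n^*=\frac{(nr_n^2)^2}{nr_n^2+r_n^{-d/s}} .$$

**Theorem 3.** *Assume (C1)–(C3), $m=1$, $s>d$ and $0<r_n\to0$.*

*(a) Suppose $J_n^*\ge\log^3n$, as holds eventually if $r_n\ge n^{-2s/(4s+d)}\log n$. Then*
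$$V_n\asymp\frac1{nr_n^2}+\frac{r_n^{-d/s}}{(nr_n^2)^2},\qquad \lim_{T\to\infty}\liminf_n\ \inf_{\hat\psi}\ \sup_{\mathcal F_n}E\,\mathcal L_T\Big(\frac{\hat\psi-c^\top\theta}{V_n^{1/2}}\Big)=1 .$$
*For every $T$, the maximal risk of $c^\top\hat\theta$ has upper limit at most one.*

*(b) If $r_n=O(n^{-2s/(4s+d)})$, no estimator of $c^\top\theta$ is uniformly consistent on $\mathcal F_n$.*

*(c) An estimator with $(\hat\psi-c^\top\theta)/(c^\top Ac/n)^{1/2}\xrightarrow{d}\mathrm{Normal}(0,1)$ along every sequence in $\mathcal F_n$ exists if and only if $r_nn^{s/(2s+d)}\to\infty$.*

Once the wavelets are chosen, $\hat\theta$ uses none of $s$, $C_0$ and $r_n$. The threshold in (c) is the minimax rate for estimating $w$. The threshold in (b) is the minimax rate for detecting it (Ingster and Suslina, 2003). In the range of (a) below the first threshold, normal inference remains valid, but the classical variance is too small at some points of $\mathcal F_n$.

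## 5 DISCUSSION

The matrix (6) gives one efficiency bound for fixed, vanishing and nearly constant scales. Theorem 2 is a minimax statement over neighborhoods. An estimator might do better on a smaller set, for example if the scales were known to be sparse within blocks. Theorem 3 shows that no such gain is available in the worst case over a Sobolev class. Its exact constant refers to the wavelet norm, while its rates and thresholds are the same for equivalent norms.

We have not treated efficient estimation when $J$ diverges more slowly than $\log^3n$, and we do not claim that this power is necessary. Unknown dispersion and nonpolynomial overlap between the scaled and unscaled terms are also outside the results. The block sizes were chosen for the proofs, and their performance in small samples has not been studied.

## APPENDIX

Throughout, $C$ denotes a constant independent of $n$. The operator and Hilbert–Schmidt norms of matrices of growing size are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$. In a sum over $j$, the letter $b$ denotes the block containing $j$.

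### Preliminaries

By (C1)–(C3), $M$ is bounded in a Hölder space of exponent above $d/2$, and the spectra of $\mathcal I$ and $M_{xx}(z)$ lie in $[1/C,C]$. Hence $\Gamma,G,\Pi,N$ are bounded and equicontinuous. On bounded parameter sets they are Lipschitz functions of $(\theta,\mathbf w)$ in the supremum norm.

We use the following standard wavelet facts (Giné and Nickl, 2016, Section 4.3). The functions at level $l$ are bounded by $C2^{ld/2}$ and are supported within $C2^{-l}$ of their indexing cubes. For noninteger $\sigma$ below the regularity of the basis, $\|w\|_{C^\sigma}\asymp\sup_j2^{l(j)(\sigma+d/2)}|w_j|$.

Let $\mathcal V$ be the span of $\mathcal V_0$ and the blocks, and let $B_n$ be the number of blocks. Since $k_b=(2^d-1)2^{(l-\lfloor l_0/3\rfloor)d}$,
$$B_n=O(\log^{4/3}n),\qquad \sum_bk_b^{-1}\to0,\qquad \sum_{j\in b}\phi_j^2\le Ck_b\log n,\qquad \sum_{j}\phi_j^2\le Cn^{2/3}, \tag{A.1}$$
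where the last sum is over the basis of $\mathcal V$.

Let $z_j$ be the center of the cell of $\phi_j$. If $\Phi$ ranges over an equicontinuous family of matrix functions and $g=\sum g_j\phi_j$ has components in $\mathcal V$, then
$$\Big\|\Phi g-\sum_j\Phi(z_j)g_j\phi_j\Big\|=o(1)\|g\| \tag{A.2}$$
uniformly. To see this, split $g$ into orthogonal pieces, one for each cell. Their supports have bounded overlap, and on each support $\Phi$ is within $o(1)$ of its value at the cell center.

For $\mathbf d=(\mathbf d_x,\mathbf d_v)\in L_2^{p-m}\times\mathbb R^q$, define $\mathbf d^\dagger\in\mathcal H$ by $\mathbf d_x^\dagger=(0,\mathbf d_x)-\beta_*\Pi\mathbf d$ and $\mathbf d_v^\dagger=\mathbf d_v$. Then $\mathbf d^\dagger[\mathbf u,z]=\tilde{\mathbf u}^\top\mathbf d$ and $R\mathbf d_x^\dagger=\mathbf d_x$. Because $\mathbf x=R^\top\mathbf x_2+(\eta,0)$ and $E(\tau_1\eta\tilde{\mathbf u}^\top\mid z)=0$,
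$$\mathcal I\mathbf d^\dagger=\Big(R^\top(N\mathbf d)_x,\int(N\mathbf d)_v\Big),\qquad \langle\mathbf d^\dagger,\mathcal I\mathbf d^\dagger\rangle=\int\mathbf d^\top N\mathbf d\asymp\|\mathbf d\|^2 . \tag{A.3}$$
Taking $\mathbf d_v=0$ gives the first of the following identities, and the others follow from the definition of $G$:
$$RM_{xx}^{-1}R^\top=N_{xx}^{-1},\qquad RM_{xx}^{-1}G=0,\qquad G^\top M_{xx}^{-1}G=\Gamma^{-1},\qquad \beta_*^\top G=I. \tag{A.4}$$

Put $S_b=(\Lambda_b+k_bI)^{1/2}$ and $\lambda_b(h)=|h_\beta\Lambda_bS_b^{-1}|$, so that
$$h^\top\mathcal J^\circ h=n\|D_0h\|^2+\sum_b\lambda_b(h)^2 .$$
The spectrum of $S_b\Omega_b^{-1}S_b$ lies in $[1/C,C]$. With (A.3) and (A.4), this proves $\mathcal J\asymp\mathcal J^\circ$. Call a sequence $h$ *normalized* if $h^\top\mathcal Jh=O(1)$. Such a sequence satisfies
$$|h_\beta|\le CJ^{-1/2},\qquad \|D_0h\|\le Cn^{-1/2},\qquad \sum_b\lambda_b(h)^2\le C. \tag{A.5}$$
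If $J\to\infty$, then $|h|\to0$, since the columns of $P$ are independent. Finally, $|S_b^{-1}|\le Ck_b^{-1/2}$ and $I-a_b=k_b\Gamma_b^{-1}\Omega_b^{-1}$. Hence, for every $h$,
$$|h_\beta S_b|\le\lambda_b(h)+k_b^{1/2}|h_\beta|,\qquad |h_\beta a_bS_b|\le C\lambda_b(h),\qquad |(I-a_b)S_b|\le Ck_b^{1/2}. \tag{A.6}$$

We also need a central limit theorem, proved by the martingale method of Hall (1984).

**Lemma 2.** *For each $n$, let $O_1,\dots,O_n$ be independent copies of $O$. Let $U_1$ be centered, and let $U_2$ be symmetric with $E\{U_2(O,O')\mid O\}=0$. Suppose that $U=\sum_iU_1(O_i)+\sum_{i'<i}U_2(O_i,O_{i'})$ has variance tending to one, and that*
$$nEU_1^4+n^2EU_2^4+n^3E[\{E(U_2^2\mid O)\}^2]+n\|U_2\|_{\rm op}\to0,$$
*where $U_2$ is viewed as an integral operator under the law of $O$. Then $U\xrightarrow{d}\mathrm{Normal}(0,1)$.*

*Proof.* The variables $U_1(O_i)+\sum_{i'<i}U_2(O_i,O_{i'})$ are martingale differences. Conditioning on $O_i$ bounds the sum of their fourth moments by a constant times the first three terms of the display. With $W(o,o')=E\{U_2(o,O)U_2(o',O)\}$, their conditional variances sum to
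$$nEU_1^2+2\sum_i(n-i)(U_2U_1)(O_i)+\sum_{i,i'}\{n-\max(i,i')\}W(O_i,O_{i'}).$$
This has mean $\operatorname{var}U$. Its variance is at most
$$C\big[n^3\|U_2\|_{\rm op}^2EU_1^2+n^3E\{W(O,O)^2\}+n^4\|U_2\|_{\rm op}^2EU_2^2\big],$$
which tends to zero because $nEU_1^2$ and $n^2EU_2^2$ are bounded. Thus the conditional variances sum to $1+o_p(1)$ and the Lyapunov condition holds. These two facts imply normality (Hall and Heyde, 1980, Corollary 3.1). ∎

### Proof of Lemma 1

Decrease $\sigma$ if necessary so that $d/2<\sigma<d$ and $M$ is bounded in $C^\sigma$. Put $\varrho=(k\log n/n_0)^{1/2}\asymp n^{-1/4}/\log n$. There is a piecewise polynomial $\gamma^*$ with $\|\gamma^*-\gamma\|_\infty\le Ck^{-\sigma/d}=o(\varrho)$. Let $t^*=\mathbf x^\top\gamma^*(z)+\mathbf v^\top\delta$.

The responses have uniformly exponential tails, and $|\chi_j|\le Ck^{1/2}$. Bernstein's inequality and a union bound give the following, with probability tending to one.

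- Each cube contains at most $Cn_0/k$ pilot observations.
- Every average of $\chi_j(z)\mathbf x\{y-\mu(t^*)\}$ is at most $Ck^{-1/2}\varrho$ in norm, and the average of $\mathbf v\{y-\mu(t^*)\}$ is at most $C\varrho$.
- The empirical Gram matrix of $((\chi_j\mathbf x)_j,\mathbf v)$ is within $C\varrho$ of its mean in operator norm. Indeed, its $xx$ part is block diagonal with blocks of fixed size, and its $O(k)$ other entries have errors at most $Ck^{-1/2}\varrho$.

First minimize under the constraints $\|\gamma\|_\infty\le C_1$ and $|\delta|\le C_1$, where $C_1$ exceeds the true bounds by one. Optimality in the direction of $(\gamma^*,\delta)$ gives
$$\sum_i\{\mu(\tilde t_i)-\mu(t_i^*)\}(\tilde t_i-t_i^*)\le\sum_i\{y_i-\mu(t_i^*)\}(\tilde t_i-t_i^*).$$
Since $\mu'$ is bounded below on compact sets, (C2) yields $\|\tilde\gamma-\gamma^*\|+|\tilde\delta-\delta|\le C\varrho$.

Next use optimality in the direction that replaces $\tilde\gamma$ by $\gamma^*$ on one cube only. If $e$ is the $L_2$ norm of $\tilde\gamma-\gamma^*$ on that cube, the same argument gives $e^2\le Ck^{-1/2}(\varrho+|\tilde\delta-\delta|)e$. Therefore $\|\tilde\gamma-\gamma^*\|_\infty\le C\varrho$. The constrained minimizer is thus interior. By strict convexity it is the unique unconstrained minimizer.

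Replacing $\tilde t_i$ by $t_i$ changes $\hat M$ by $O(\varrho)$. The resulting projection estimate has uniform stochastic error $O_p(\varrho)$, by Bernstein's inequality, and bias $O(k^{-\sigma/d})$. Since $\varrho=o(\epsilon_n)$, the first assertion follows.

On this event $\|\hat{\mathcal I}-\mathcal I\|_{\rm op}\le C\epsilon_n$, and
$$E\{\ell'(\tilde t,y)\mid\mathbf u,z\}=\tau_1(t)(t-\tilde t)+O(\epsilon_n^2),\qquad E\{\ell'(\tilde t,y)^2\mid\mathbf u,z\}=\tau_1(t)+O(\epsilon_n).$$
The correction term in $Y_i(g)$ therefore has mean $\langle\hat{\mathcal I}^{-1}g,\mathcal I(\gamma-\tilde\gamma,\delta-\tilde\delta)\rangle+O(\epsilon_n^2)\|g\|$. Its second moment is $\langle\hat{\mathcal I}^{-1}g,\mathcal I\hat{\mathcal I}^{-1}g\rangle+O(\epsilon_n)\|g\|^2$. This gives the mean and variance formulas. If $g'=\hat{\mathcal I}^{-1}g$, then $g_x'=\hat M_{xx}^{-1}(g_x-\hat M_{xv}g_v')$ and $|g_v'|\le C\|g\|$, which gives the pointwise bound. ∎

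### Proof of Theorem 1

Condition on any sequence of pilots satisfying Lemma 1. As a functional on $\mathcal V^p\times\mathbb R^q$, write $Y_i=(\gamma,\delta)+\Delta+\xi_i$. Here $\|\Delta\|=o(n^{-1/2})$, and the $\xi_i$ are independent and centered, with a covariance operator $\mathcal C$ of bounded norm.

We treat both passes together. In the first pass, read $N,\Gamma,G$ as $I,I,(I,0)^\top$, read $\mathcal J$ as $\mathcal J^\circ$, and put $\check h=0$. In the second, put $\check h=\check\theta-\theta$. Part (d) below, applied to the first pass, shows that $\check h^\top\mathcal J^\circ\check h=O_p(1)$. In either pass the weights therefore have uniform error $O(\nu)$, where
$$\nu=\epsilon_n+|\check h_\beta|=O_p(\epsilon_n+J^{-1/2}).$$
Let $h$ and $h'$ be normalized.

**(a) Noise in a block.** Since the entries of $P$ lie in $\mathcal V_0$, the coefficient of $\gamma$ at $j\in b$ is $\beta_*\mathbf w_j$. Expanding $\hat Q_b$ gives
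$$Z_b:=\hat Q_b-\beta_*\Lambda_b\beta_*^\top=\beta_*\Lambda_b^{1/2}\zeta_b+\zeta_b^\top\Lambda_b^{1/2}\beta_*^\top+k_b^{1/2}\zeta_b' . \tag{A.7}$$
Each entry of $\zeta_b$ has the form $n^{-1/2}\sum_i(\Delta+\xi_i)(g)$ with $\|g\|\le1$. The last term is $\hat Q_b$ computed from $\Delta+\xi_i$. Its mean and linear part are $o(1)$ in mean square, and its degenerate part has second moment $O(k_b)$. Hence $\rho_b=|\zeta_b|+|\zeta_b'|$ satisfies $E\rho_b^2\le C$. By (A.1),
$$\sum_b\rho_b^2=O_p(B_n),\qquad \max_b\rho_bk_b^{-1/2}=o_p(1). \tag{A.8}$$

**(b) Estimated weights.** By (A.7), $|S_b^{-1}(\hat\Lambda_b-\Lambda_b)S_b^{-1}|\le C\rho_bk_b^{-1/2}$. So, with probability tending to one, all the matrices $\hat\Omega_b=\hat\Lambda_b+k_b\hat\Gamma_b^{-1}$ are invertible, with $|S_b\hat\Omega_b^{-1}S_b|\le C$. The identity
$$(\hat a_b-a_b)\hat\Omega_b=(I-a_b)(\hat\Lambda_b-\Lambda_b)-k_ba_b(\hat\Gamma_b^{-1}-\Gamma_b^{-1})$$
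and (A.6) then give
$$|h_\beta(\hat a_b-a_b)S_b|\le C\{|h_\beta|\rho_b+\nu\lambda_b(h)\}.$$

For a matrix $K$ with $p$ rows, put $\|K\|_b=|\Lambda_b^{1/2}\beta_*^\top K|+k_b^{1/2}|K|$. We have $\beta_*^\top G_b=I$ and $\beta_*^\top\hat G_b=I-(0,\check h_\beta^\top)\hat G_b$. By (A.6), for any $X$ with $m$ rows,
$$\|G_bX\|_b\le C|S_bX|,\qquad \|(\hat G_b-G_b)X\|_b\le C\{\nu+k_b^{-1/2}\lambda_b(\check h)\}|S_bX| .$$
The factor in braces is $o_p(1)$ uniformly in $b$. Thus $K_b=G_ba_b^\top h_\beta^\top N_b$ satisfies $\|K_b\|_b\le C\lambda_b(h)$, and
$$e_b:=\|\hat K_b(h)-K_b\|_b\le C\big[J^{-1/2}\rho_b+\lambda_b(h)\{\nu+k_b^{-1/2}\lambda_b(\check h)\}\big].$$
Now $B_nJ^{-1/2}\to0$ and $\nu B_n^{1/2}=o_p(1)$. By (A.5), (A.8) and Cauchy–Schwarz,
$$\sum_b\rho_be_b=o_p(1),\qquad \sum_be_b^2=o_p(1). \tag{A.9}$$

**(c) The slope of (5).** Since $\dim\mathcal V_0\le\log n$,
$$\|\bar\gamma-\mathsf P_0\gamma\|+|\bar\delta-\delta|=O_p\{(\log n/n)^{1/2}\},\qquad \sqrt n\,\|\hat Dh-D_0h\|=O_p\{(\log n/J)^{1/2}\}. \tag{A.10}$$
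The integral in $h^\top\hat{\mathcal J}h'$ is therefore $n\int(D_0h)^\top ND_0h'+o_p(1)$. Block $b$ contributes $\operatorname{tr}\{h_\beta'(I,0)\hat Q_b\hat K_b(h)\}$. By (A.6) and (A.7), for any $K$,
$$|h_\beta'\Lambda_b\beta_*^\top K|\le C\lambda_b(h')\|K\|_b,\qquad |h_\beta'(I,0)Z_bK|\le C\rho_b\{k_b^{-1/2}\lambda_b(h')+|h_\beta'|\}\|K\|_b .$$
By (A.8) and (A.9), we may drop $Z_b$ and replace $\hat K_b$ by $K_b$, with total error $o_p(1)$. What remains is $\sum_b\operatorname{tr}(h_\beta'\Lambda_ba_b^\top h_\beta^\top N_b)$. This proves that $\mathcal J^{-1/2}\hat{\mathcal J}\mathcal J^{-1/2}\to I$ in probability.

**(d) The value of (5) at the truth.** The residual in the integral is $(R(\bar\gamma-\mathsf P_0\gamma),\bar\delta-\delta)$. By (A.10), replacing $\hat Dh$ and $\hat N$ by $D_0h$ and $N$ costs $O_p\{J^{-1/2}\log n+\nu(\log n)^{1/2}\}=o_p(1)$. Since $R\beta_*=0$, we have $R\hat Q_b=RZ_b$ and $|RZ_bK|\le C\rho_b\|K\|_b$. By (A.9), we may replace $\hat K_b$ by $K_b$. Thus
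$$\Psi(\theta;h)=\sum_i\xi_i(g)+\frac1{n-1}\sum_{i\ne i'}\langle\xi_{i'},\mathcal A\xi_i\rangle+o_p(1). \tag{A.11}$$
Here $\mathcal A$ acts as $K_bR$ on each coefficient $j\in b$ and as zero elsewhere, and
$$g_x=\mathsf P_0R^\top(ND_0h)_x+\sum_b\sum_{j\in b}R^\top N_bh_\beta a_b\mathbf w_j\phi_j,\qquad g_v=\int(ND_0h)_v .$$
By (A.5) and (A.6),
$$n\|g\|^2\le C,\qquad \|\mathcal A\|_{\rm HS}^2\le C\sum_bk_b|K_b|^2\le C,\qquad \|\mathcal A\|_{\rm op}\le C\max_bk_b^{-1/2}\to0 .$$
These bounds justify the omission of $\Delta$ from (A.11). The omitted terms have mean $O(n\|\Delta\|\|g\|+n\|\Delta\|^2)=o(1)$ and variance $O(n\|\Delta\|^2)=o(1)$. The same bounds show that $\Psi(\theta;h)=O_p(1)$. Together with (c), this proves the assertion about $\check h$ used for the second pass.

**(e) The variance in the second pass.** Let
$$\mathbf d=D_0h+\Big(\sum_b\sum_{j\in b}h_\beta a_b\mathbf w_j\phi_j,\ 0\Big).$$
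Wavelets integrate to zero, so (A.2) and (A.3) give $\|g-\mathcal I\mathbf d^\dagger\|=o(n^{-1/2})$. By Lemma 1 and (A.2), the first sum in (A.11) has variance
$$n\int\mathbf d^\top N\mathbf d+o(1)=n\int(D_0h)^\top ND_0h+\sum_b\operatorname{tr}(N_bh_\beta a_b\Lambda_ba_b^\top h_\beta^\top)+o(1). \tag{A.12}$$

If $g'$ has components in the span of the blocks, (A.2) gives $\mathcal I(M_{xx}^{-1}g',0)=(g',0)+o(\|g'\|)$. On that span, $\mathcal C$ is therefore within $o(1)$ in operator norm of the block diagonal matrix with entries $M_{xx}(z_j)^{-1}$. The second term of (A.11) has variance
$$\frac n{n-1}\{\operatorname{tr}(\mathcal A\mathcal C\mathcal A^\top\mathcal C)+\operatorname{tr}(\mathcal A\mathcal C\mathcal A\mathcal C)\}.$$
Replacing $\mathcal C$ by the block diagonal matrix changes this by $o(1)\|\mathcal A\|_{\rm HS}^2$. By (A.4), the second trace then vanishes, and the variance is
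$$\sum_bk_b\operatorname{tr}(N_bh_\beta a_b\Gamma_b^{-1}a_b^\top h_\beta^\top)+o(1). \tag{A.13}$$
The two terms are uncorrelated, and $a_b\Omega_ba_b^\top=\Lambda_b\Omega_b^{-1}\Lambda_b$. Hence (A.12) and (A.13) add to $h^\top\mathcal Jh+o(1)$.

**(f) Normality.** Take $h^\top\mathcal Jh=1$, $U_1=\xi(g)$ and $U_2=\langle\xi',(\mathcal A+\mathcal A^\top)\xi\rangle/(n-1)$, where $\xi'$ is an independent copy of $\xi$. The pointwise bound of Lemma 1, duality and (A.1) give
$$\|\xi\|^2\le C(1+|y|)^2n^{2/3},\qquad \|(\mathcal A+\mathcal A^\top)\xi\|^2\le C(1+|y|)^2\log n .$$
Also $\|g_x\|_\infty^2\le Cn^{2/3}\|g\|^2$. The four terms in the condition of Lemma 2 are therefore, in order,
$$O(n^{-1/3}),\qquad O(n^{-2/3}\log^2n),\qquad O(n^{-1}\log^2n),\qquad O(\|\mathcal A\|_{\rm op}).$$
So $\Psi(\theta;h)$ is asymptotically standard normal. Since $h^\top\hat{\mathcal J}(\hat\theta-\theta)=\Psi(\theta;h)$, part (c) and the Cramér–Wold device complete the proof. ∎

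### A Least Favorable Prior

Following Pinsker (1980), we give the wavelet coefficients a nearly Gaussian prior. We bound the information in the resulting mixture by integration by parts, in the manner of Stein (1981).

Let $\varsigma$ be a smooth even function with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and positive exactly on $(-1,1)$. Let $\pi_l(x)\propto e^{-x^2/2}\varsigma(x/l)^2$. A variable $X$ with this density is symmetric, and
$$|X|\le l,\qquad EX^4\le C,\qquad |EX^2-1|+E\{X+(\log\pi_l)'(X)\}^2\le Ce^{-l^2/9}. \tag{A.14}$$
For $j$ in a block of level $l$, let $\omega_j\in\mathbb R^m$ have coordinates with density $\pi_l$. Let $\alpha$ have density $T^{-1}\cos^2\{\pi\alpha/(2T)\}$ on $[-T,T]$. All these variables are independent.

Fix $h$ with $h^\top\mathcal Jh=1$. Let $\Pi_b$ be the first $p-m$ columns of $\Pi(z_b)$, and put $F_b=\alpha\Pi_bh_\beta$ and $\Sigma_b=\{\Lambda_b/(nk_b)\}^{1/2}$. The prior is the law of
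$$\theta'=\theta+\alpha h,\qquad \mathbf w'=\mathbf w_0-\alpha\mathsf P_0(\Pi D_0h)+\sum_b\sum_{j\in b}(I-F_b)\Sigma_b\omega_j\phi_j .$$
Suppose that $(\theta,\mathbf w)$ is admissible and $J\to\infty$. Since $|\Sigma_b|\le C2^{-l(\sigma+d/2)}$, (A.5) and (A.14) give, uniformly over the prior and for noninteger $\sigma'<\sigma$,
$$\|\mathbf w_0'-\mathbf w_0\|\le Cn^{-1/2},\qquad \|\mathbf w'-\mathbf w\|_{C^{\sigma'}}\le Cl_02^{-l_0(\sigma-\sigma')}+C2^{l_0(\sigma'+d/2)}n^{-1/2}\to0. \tag{A.15}$$
The block matrices of $\mathbf w'$ are
$$\Lambda_b'=(I-F_b)\Lambda_b^{1/2}(I+\Xi_b)\Lambda_b^{1/2}(I-F_b)^\top,\qquad \Xi_b=k_b^{-1}\sum_{j\in b}\omega_j\omega_j^\top-I . \tag{A.16}$$
Here $E|\Xi_b|^2\le C/k_b$, so $\max_b|\Xi_b|=o_p(1)$ by (A.1).

**Lemma 3.** *Assume (C1)–(C3), admissibility and $J\to\infty$. Under this prior,*
$$\inf_{\hat\alpha}E\,\mathcal L_T(\hat\alpha-\alpha)\ge(1+\pi^2/T^2)^{-1}-o(1).$$

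*Proof.* Let $t'$ be the predictor at $(\theta',\mathbf w')$, and let $\ell_i',\ell_i''$ be the derivatives of the log density there. Put $\eta'=\eta+\alpha h_\beta^\top\mathbf x_2$. Differentiation gives
$$\partial_\alpha t'=t_0+\sum_j\phi_j\,\tilde{\mathbf x}_b^\top h_\beta\Sigma_b\omega_j,\qquad \nabla_{\omega_j}t'=\phi_j\Sigma_b\eta_b,$$
where
$$\tilde{\mathbf x}_b=(I-\alpha h_\beta\Pi_b)^\top\mathbf x_2-\Pi_b^\top\eta',\qquad \eta_b=(I-F_b)^\top\eta',$$
$$t_0=\mathbf u_2^\top D_0h-(\eta'+\alpha h_\beta^\top\mathbf x_2)^\top\mathsf P_0(\Pi D_0h).$$
These three quantities do not depend on $\omega$. Uniformly over the prior, $\tilde{\mathbf x}_b=\mathbf x_2-\Pi_b^\top\eta+o(1)$, $\eta_b=\eta+o(1)$ and $\tau_1(t')=\{1+o(1)\}\tau_1(t)$. By (A.2), $t_0=\tilde{\mathbf u}^\top D_0h+o(n^{-1/2})$ in $L_2$.

Fix $\alpha$, and let $\mathsf p$ be the joint density of the data and $\omega$. Define
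$$X_j=\sum_i\ell_i'\phi_j(z_i)\tilde{\mathbf x}_{bi},\qquad H_b=h_\beta(I-a_b)\Sigma_b,$$
$$\mathcal S=\partial_\alpha\log\mathsf p+\sum_j\mathsf p^{-1}\operatorname{div}_{\omega_j}(\mathsf p\,H_b^\top X_j).$$
The prior for $\omega$ is smooth with compact support, so each divergence integrates to zero over $\omega$. Hence $E(\mathcal S\mid\text{data})$ is the score for $\alpha$ in the marginal law of the data. The Fisher information $I(\alpha)$ of that law is therefore at most $E\mathcal S^2$.

Since $(I-a_b)\Lambda_b=k_ba_b\Gamma_b^{-1}$, we have $E_b:=H_b\Sigma_b=h_\beta a_b\Gamma_b^{-1}/n$. By (A.6), $n^2\sum_bk_b|E_b|^2\le C$. Expanding the divergences gives $\mathcal S=\mathcal S_1+\mathcal S_2+\mathcal S_3$, with
$$\mathcal S_1=\sum_i\ell_i'\Big\{t_{0i}+\sum_j\phi_j(z_i)\tilde{\mathbf x}_{bi}^\top\mathbf c_j\Big\},\qquad \mathbf c_j=h_\beta a_b\Sigma_b\omega_j+H_b\{\omega_j+(\log\pi_l)'(\omega_j)\},$$
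$$\mathcal S_2=\sum_{i\ne i'}\ell_i'\ell_{i'}'\sum_j\phi_j(z_i)\phi_j(z_{i'})\tilde{\mathbf x}_{bi}^\top E_b\eta_{bi'},\qquad \mathcal S_3=\sum_i(\ell_i'^2+\ell_i'')\sum_j\phi_j(z_i)^2\tilde{\mathbf x}_{bi}^\top E_b\eta_{bi}.$$
The function $(\log\pi_l)'$ is applied coordinatewise. Given $\omega$ and the covariates, both $\ell_i'$ and $\ell_i'^2+\ell_i''$ are centered. In particular, $\mathcal S_1$ and $\mathcal S_2$ are orthogonal.

For $E\mathcal S_1^2$, condition on $\omega$, replace $\tau_1(t')$ by $\{1+o(1)\}\tau_1(t)$, and then average over $\omega$. The $\mathbf c_j$ are independent and centered, so all cross terms vanish. By (A.6) and (A.14), the terms containing $H_b$ have total second moment at most $C|h_\beta|^2\sum_bk_be^{-l^2/9}=o(1)$. Also $E\{\tau_1(t)\phi_j^2\tilde{\mathbf x}_b\tilde{\mathbf x}_b^\top\}=N_b+o(1)$ and $nk_b\Sigma_b^2=\Lambda_b$. Therefore $E\mathcal S_1^2$ equals the right side of (A.12).

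Given $\omega$, (A.2) shows that the covariance of $(\ell'\phi_j\mathbf x)_j$ is block diagonal with entries $M_{xx}(z_j)$, up to $o(1)$ in operator norm. The vectors $\tilde{\mathbf x}_b$ and $\eta_b$ are bounded linear functions of $\mathbf x$. So the covariance of $(\ell'\phi_j\tilde{\mathbf x}_b,\ell'\phi_j\eta_b)_j$ is, in the same sense, block diagonal with entries $\operatorname{diag}(N_b,\Gamma_b)$. The variance formula in part (e) above gives
$$E\mathcal S_2^2=n^2\sum_bk_b\operatorname{tr}(N_bE_b\Gamma_bE_b^\top)+o(1),$$
which is (A.13). Finally, by Cauchy–Schwarz and (A.1),
$$E\mathcal S_3^2\le Cn\sup_z\Big(\sum_j|E_b|^2\phi_j^2\Big)\Big(\sum_j\phi_j^2\Big)\le Cn^{-1/3}\log n .$$

Thus $\sup_{|\alpha|\le T}I(\alpha)\le1+o(1)$. The marginal densities are continuously differentiable in $\alpha$ with centered scores, and the prior for $\alpha$ has information $\pi^2/T^2$. The van Trees inequality (Gill and Levit, 1995) then states that
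$$E(\hat\alpha-\alpha)^2\ge\{EI(\alpha)+\pi^2/T^2\}^{-1}$$
for every estimator. Apply it to the projection of $\hat\alpha$ on $[-T,T]$, whose squared error is at most $\mathcal L_T(\hat\alpha-\alpha)$. ∎

### Proof of Theorem 2

Take $h=\mathcal J^{-1}c/(c^\top\mathcal J^{-1}c)^{1/2}$, so that $c^\top\theta'=c^\top\theta+\alpha(c^\top\mathcal J^{-1}c)^{1/2}$. The loss is bounded. By Lemma 3, it suffices to show that the prior gives $\mathcal N_n$ probability tending to one. In view of (A.15), only the condition on $\mathcal J(\theta',\mathbf w')$ remains to be checked.

Let $h'$ be normalized. The functions $N$ and $\Gamma$ change by $o(1)$ uniformly. By (A.15), the integral in (6), evaluated at $h'$, changes by $o(1)$. The term for block $b$ can be written as
$$\operatorname{tr}\{N_b(h_\beta'\Lambda_bS_b^{-1})(S_b\Omega_b^{-1}S_b)(h_\beta'\Lambda_bS_b^{-1})^\top\},$$
and we keep the same $S_b$ at $(\theta',\mathbf w')$. By (A.6),
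$$|S_b^{-1}F_bS_b|\le C\{k_b^{-1/2}\lambda_b(h)+|h_\beta|\}=o(1)$$
uniformly in $b$. Then (A.16) gives $S_b^{-1}(\Lambda_b'-\Lambda_b)S_b^{-1}=o_p(1)$ uniformly, so $S_b\Omega_b^{-1}S_b$ changes by $o_p(1)$ uniformly. The same relations give
$$|h_\beta'(\Lambda_b'-\Lambda_b)S_b^{-1}|\le o(1)\lambda_b(h')+C|h_\beta'|\lambda_b(h)+C\{\lambda_b(h')+k_b^{1/2}|h_\beta'|\}|\Xi_b| .$$
The squares of the right side sum to $o_p(1)+O_p(B_n/J)=o_p(1)$. Hence $h'^\top\{\mathcal J(\theta',\mathbf w')-\mathcal J\}h'=o_p(1)$. Polarization in the fixed dimension of $\theta$ gives the required matrix inequality.

The upper bound follows by applying Theorem 1 along an arbitrary sequence in $\mathcal N_n$. ∎

### Proof of Corollary 1

Let $\mathbf w_+$ be the part of $\mathbf w$ above level $L$. The matrix $\Lambda_b-\Lambda_b\Omega_b^{-1}\Lambda_b$ is nonnegative, and it is bounded above by both $\Lambda_b$ and $k_b\Gamma_b^{-1}$. Therefore
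$$n\|\mathbf w_+\|^2+\sum_b\operatorname{tr}(\Lambda_b-\Lambda_b\Omega_b^{-1}\Lambda_b)\le Cn2^{-2Ls}+C\sum_l\min(n2^{-2ls},2^{ld})\le Cn^{d/(2s+d)} .$$
Scale $h$ so that $n\|D(\mathbf w)h\|^2=1$. Then $nh^\top A^{-1}h\asymp1$ by (A.3), and $|h_\beta|^2\le\{nr(\mathbf w)^2\}^{-1}=o(n^{-d/(2s+d)})$. Starting from (4), delete $\mathbf w_+$, apply (A.2), and replace $\Lambda_b$ by $\Lambda_b\Omega_b^{-1}\Lambda_b$. Each step changes $nh^\top A^{-1}h$ by $o(1)$, and the result is (6).

In particular $J\asymp nr(\mathbf w)^2\gg\log^3n$, so Theorem 1 applies. For the last assertion take $s=\sigma$, and note from (A.3) that $A^{-1}$ is positive definite exactly when $r(\mathbf w)>0$. ∎

### Proof of Theorem 3

Since $s>d$, every sequence in $\mathcal F_n$ is admissible. The functional $r$ is positively homogeneous and is 1-Lipschitz in $L_2$. Because wavelets are orthogonal to the entries of $P$, each wavelet coefficient adds $w_j^2$ to $r(w)^2$. Moreover,
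$$J(w)=nr(w_0)^2+\sum_b\frac{\Lambda_b^2}{\Lambda_b+k_b}.$$

Suppose first that $J_n^*\to\infty$. Then $r_n\gg n^{-2s/(4s+d)}$, so $n^{-1/2}+2^{-Ls}=o(r_n)$. Choose $l^*\le L$ with $2^{-l^*s}\asymp r_n$, large enough that the levels above it carry squared norm at most $r_n^2/2$ throughout the Sobolev ball. Let $X$ be the sum of $nr(w_0)^2$ and the $\Lambda_b$ of level at most $l^*$. On $\mathcal F_n$ we have $X\ge nr_n^2/2$, and Cauchy–Schwarz gives
$$J(w)\ge X^2/(X+C2^{l^*d})\ge J_n^*/C. \tag{A.17}$$

Let $w^*$ have equal coefficients on all wavelets of one level $l'$ and no other coefficients. Choose $2^{-l's}\asymp r_n$ so that $\|w^*\|=2r_n$ and $\|w^*\|_s\le C_0/2$. Then $r(w^*)=2r_n$ and $J(w^*)\asymp J_n^*$. The latter is immediate if $l'\ge l_0$. If $l'<l_0$, then $r_n^{-d/s}=O(\log n)$ and both quantities have order $nr_n^2$.

At $w^*$, we have $c^\top\mathcal J^{-1}c\ge|c|^4/(c^\top\mathcal Jc)\ge1/(CJ_n^*)$. With (A.17), this proves $V_n\asymp1/J_n^*$.

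We also need the following observation. Suppose that $(\theta,w)$ satisfies the three constraints defining $\mathcal F_n$ with a fixed relative margin. Then the prior of Lemma 3 gives $\mathcal F_n$ probability tending to one. Indeed, (A.16) multiplies every $\Lambda_b$ by $1+o_p(1)$, uniformly. The component $w_0$ moves by $o(r_n)$ in $L_2$ and by $o(1)$ in $\|\cdot\|_s$. The deleted levels have norm $o(r_n)$, and $|h|\to0$. Below, the direction $h$ of the prior is always chosen as in the proof of Theorem 2.

**(a)** The upper bound follows from (A.17) and Theorem 1. For the lower bound, take $(\theta,w)\in\mathcal F_n$ with $c^\top\mathcal J^{-1}c=\{1-o(1)\}V_n$, and fix a small $\varepsilon>0$. Move $\theta$ a fraction $\varepsilon$ of the way to the center of $\Theta$ to obtain $\theta^\varepsilon$. With the convention $\operatorname{sign}(0)=1$, define
$$w_j^\varepsilon=\operatorname{sign}(w_j)\{(1-\varepsilon)w_j^2+\varepsilon w_j^{*2}\}^{1/2}.$$
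Then $r(w^\varepsilon)^2\ge(1+3\varepsilon)r_n^2$ and $\|w^\varepsilon\|_s^2\le(1-3\varepsilon/4)C_0^2$, so the new point has a fixed margin.

Write $w^\varepsilon=(1-\varepsilon)^{1/2}w+\zeta$, where $|\zeta_j|\le\varepsilon^{1/2}|w_j^*|$. The functions $N$ and $\Gamma$ change by $O(\varepsilon^{1/2})$ uniformly. Let $h$ minimize $h^\top\mathcal Jh$ subject to $c^\top h=1$, so that the minimum is $1/(c^\top\mathcal J^{-1}c)$. Obtain $h^\varepsilon$ by multiplying $h_\kappa$ and $h_\delta$ by $(1-\varepsilon)^{1/2}$. Then $c^\top h^\varepsilon=1$, and
$$D(w_0^\varepsilon)h^\varepsilon=(1-\varepsilon)^{1/2}D_0h+(h_\beta\mathsf P_0\zeta,0),\qquad n\|\mathsf P_0\zeta\|^2\le\varepsilon J(w^*).$$
The block energies of $w^\varepsilon$ are $(1-\varepsilon)\Lambda_b+\varepsilon\Lambda_b^*$, and $x\mapsto x^2/(x+k_b/\Gamma_b)$ is convex. By (A.17), $|h_\beta|^2J(w^*)\le Ch^\top\mathcal Jh$. Substitution in (6) now gives
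$$h^{\varepsilon\top}\mathcal J(\theta^\varepsilon,w^\varepsilon)h^\varepsilon\le(1+C\varepsilon^{1/2})h^\top\mathcal Jh .$$
Hence $c^\top\mathcal J(\theta^\varepsilon,w^\varepsilon)^{-1}c\ge\{1-o(1)\}V_n/(1+C\varepsilon^{1/2})$. By Lemma 3 at the new point, the lower limit of the minimax risk is at least $(1+C\varepsilon^{1/2})^{-1}(1+\pi^2/T^2)^{-1}$. Let $\varepsilon\to0$ and then $T\to\infty$.

**(b)** If $\hat\psi$ were uniformly consistent, there would be $e_n\to0$ with $\sup_{\mathcal F_n}\Pr(|\hat\psi-c^\top\theta|>e_n)\to0$. Here $J_n^*$ is bounded. Increase $r_n$, which only shrinks the class, so that $J_n^*\to\infty$ slowly enough that $r_n\to0$ and $e_n^2J_n^*\to0$.

Apply Lemma 3 at $w^*$ and the center of $\Theta$. There $c^\top\mathcal J^{-1}c\asymp1/J_n^*\gg e_n^2$, and the prior concentrates on the class. The estimator of $\alpha$ obtained from $\hat\psi$ would have Bayes risk tending to zero, a contradiction.

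**(c)** Sufficiency is Corollary 1. For necessity, pass to a subsequence on which $r_n\le C_1n^{-s/(2s+d)}$, and increase $r_n$ to equality. Use the prior at $w^*$ and the center of $\Theta$.

Now $w_0^*=0$, and the nonzero blocks have $\Lambda_b\asymp k_b$. Thus $a_b\le1-c_1$ for some $c_1>0$. The matrix $\mathcal J$ is block diagonal between $\beta$ and $(\kappa,\delta)$, with $\beta$ block $\sum_ba_b\Lambda_bN_b$. By (A.2), (A.15) and (A.16), the matrix $nA^{-1}$ at a draw from the prior equals, up to a factor $1+o_p(1)$ in quadratic forms, the same matrix with every $a_b$ replaced by one. Therefore, under the prior,
$$c^\top Ac/n\le\{1-c_1+o_p(1)\}\,c^\top\mathcal J^{-1}c .$$
Convergence along every sequence implies uniform convergence of expectations of bounded continuous functions. An estimator with the property in (c) would thus have Bayes risk at most $1-c_1+o(1)$. This contradicts Lemma 3 for large $T$. ∎

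## REFERENCES

Anderson, T. W., Kunitomo, N. and Matsushita, Y. (2010). On the asymptotic optimality of the LIML estimator with possibly many instruments. *Journal of Econometrics*, 157, 191–204.

Andrews, D. W. K. and Cheng, X. (2012). Estimation and inference with weak, semi-strong, and strong identification. *Econometrica*, 80, 2153–2211.

Angrist, J. D., Imbens, G. W. and Krueger, A. B. (1999). Jackknife instrumental variables estimation. *Journal of Applied Econometrics*, 14, 57–67.

Bekker, P. A. (1994). Alternative approximations to the distributions of instrumental variable estimators. *Econometrica*, 62, 657–681.

Chamberlain, G. and Imbens, G. (2004). Random effects estimators with many instrumental variables. *Econometrica*, 72, 295–306.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21, C1–C68.

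Chioda, L. and Jansson, M. (2009). Optimal invariant inference when the number of instruments is large. *Econometric Theory*, 25, 793–805.

Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Applied and Computational Harmonic Analysis*, 1, 54–81.

Dalalyan, A. S., Golubev, G. K. and Tsybakov, A. B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. *Annals of Statistics*, 34, 169–201.

Efromovich, S. and Pinsker, M. S. (1984). A learning algorithm for nonparametric filtering. *Automation and Remote Control*, 45, 1434–1440.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 59–79.

Giné, E. and Nickl, R. (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *Journal of Multivariate Analysis*, 14, 1–16.

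Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press, New York.

Hastie, T. and Tibshirani, R. (1993). Varying-coefficient models. *Journal of the Royal Statistical Society, Series B*, 55, 757–796.

Hausman, J. A., Newey, W. K., Woutersen, T., Chao, J. C. and Swanson, N. R. (2012). Instrumental variable estimation with heteroskedasticity and many instruments. *Quantitative Economics*, 3, 211–255.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

Jiang, Q., Wang, H., Xia, Y. and Jiang, G. (2013). On a principal varying coefficient model. *Journal of the American Statistical Association*, 108, 228–236.

Kaji, T. (2021). Theory of weak identification in semiparametric models. *Econometrica*, 89, 733–763.

Kolesár, M. (2018). Minimum distance approach to inference with many instruments. *Journal of Econometrics*, 204, 86–100.

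Lam, C. and Fan, J. (2008). Profile-kernel likelihood inference with diverging number of parameters. *Annals of Statistics*, 36, 2232–2260.

Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. *Review of Economic Studies*, 89, 2663–2686.

Newey, W. K. and Windmeijer, F. (2009). Generalized method of moments with many weak moment conditions. *Econometrica*, 77, 687–719.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, 16, 120–133.

Severini, T. A. and Wong, W. H. (1992). Profile likelihood and conditionally parametric models. *Annals of Statistics*, 20, 1768–1802.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9, 1135–1151.

Xie, M., Simpson, D. G. and Carroll, R. J. (2008). Semiparametric analysis of heterogeneous data using varying-scale generalized linear models. *Journal of the American Statistical Association*, 103, 650–660.
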